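# The Speed of Partition Refinement in Guaranteed Targeted Display Advertising

Claude

*Autonomous unpublished manuscript*

Turner (2012) plans guaranteed display advertising by pooling viewer types into inventory blocks, solving an aggregate quadratic transportation problem, and splitting off the types that turn out to be overallocated. We determine how quickly this algorithm converges in the worst case. On any feasible instance with $m$ campaigns, the impression shortfall after $t$ iterations is at most a $\mathrm{poly}(m)/t^2$ fraction of total supply. The exponent 2 is best possible, and the algorithm can take $2^{\Omega(m)}$ iterations even when all supplies and goals are $O(m)$-bit integers. The slowdown is caused by the arc flow bounds, which are valid inequalities that tighten the aggregate problem. If these bounds are loosened by a factor of two, the algorithm remains exact and reaches relative shortfall $\varepsilon$ within $O(m^3(m+\log(1/\varepsilon))^3)$ iterations. On integer data it then terminates after a number of iterations polynomial in $m$ and the logarithm of total supply.

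*Key words:* guaranteed targeted display advertising, aggregation, partition refinement, iteration complexity

## 1. Introduction

An ad network that sells guaranteed campaigns must divide each audience segment among the advertisers that target it. Since $m$ campaigns can cut the audience into as many as $2^m-1$ viewer types, the network would like to plan at a coarser resolution. The algorithm RefinePartitionAndSolve of Turner (2012) finds such a resolution automatically. It starts with a single inventory block, computes the best plan that respects supply block by block, and separates the overallocated viewer types in each block from the rest. It repeats until no viewer type is overallocated.

Each iteration requires a quadratic program and a pass over the audience data, so the number of iterations matters. In Turner's experiments it is small: with 100,000 viewer types, the unmet share of impression goals falls from about 25% to 0.1% in nine iterations (Turner 2012, Figure 6). However, the only guarantee that follows from his analysis is that there are no more iterations than viewer types.

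We ask which of these describes the worst case. The answer depends on an apparently harmless detail. The aggregate problem contains *arc flow bounds*, which say that a campaign cannot receive more than 100% of the inventory it targets in a block. For feasible instances, with shortfall measured as a fraction of total supply, we prove the following:

- **Guaranteed Rate:** The shortfall after $t$ iterations is at most $\mathrm{poly}(m)/t^2$ (Theorem 1).
- **Matching Instances:** The exponent cannot be improved. There are instances with small integer data and only logarithmically many campaigns on which the number of iterations is about half the number of viewer types (Theorem 2).
- **A Remedy:** If the arc flow bounds are raised from 100% to 200%, the number of iterations needed for shortfall $\varepsilon$ is polynomial in $m$ and $\log(1/\varepsilon)$ (Theorem 3). On integer data, the exact optimum is found in a number of iterations polynomial in $m$ and the logarithm of total supply (Corollary 1).

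Thus a weaker relaxation can make the algorithm exponentially faster. The algorithm learns about the audience only from overallocation, and the tight bounds can suppress that signal.

We discuss related work in §2 and set up the model in §3. The original algorithm is analyzed in §4 and the loosened one in §5. The longer proofs are in the Supplementary Material.

## 2. Literature Review

Classical aggregation theory bounds the error of a given aggregation; see Zipkin (1980) for networks and Rogers et al. (1991) for a survey. In advertising, Walsh et al. (2010) and Peng and Sandholm (2016) refine audience segments for a revenue objective. Turner (2012) introduces the algorithm studied here and proves that its output is optimal, but gives no rate. The description of optimal plans by campaign prices, which we use throughout, is standard (e.g., Bharadwaj et al. 2012).

Related solve-and-split methods have been developed for precedence-constrained linear programs (Bienstock and Zuckerberg 2010), stochastic programs (Song and Luedtke 2015), and machine learning (Park and Klabjan 2016). These papers establish finite termination and report fast convergence in practice. The closest quantitative result we know is that of Forcier and Leclère (2022). By relating adaptive partitioning to the L-shaped method, they obtain an iteration bound of the form $(1+c/\varepsilon)^d$ for two-stage stochastic linear programs with $d$ first-stage variables. In our problem the role of $d$ is played by $m$, and our bounds are polynomial in it. Bilgin et al. (2025) prove geometric convergence when a fixed distribution on the line is recursively split at its mean. Our blocks are split in a similar way, but the quantity being split changes whenever the plan is re-solved.

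We borrow three ideas. Lemma 1 is a sensitivity bound of the kind developed for convex network flows by Granot and Veinott (1985). Theorem 1 uses the dyadic argument behind the Rademacher–Menshov maximal inequality (Rademacher 1922). It also uses an entropy form of the device of charging a split to its smaller half (Hopcroft 1971). We prove the versions we need.

## 3. The Model

### 3.1. Definitions and Notation

An instance consists of:

- $K$ = the set of campaigns, with $m=|K|$ and impression goals $g_k>0$
- $V$ = the set of viewer types, with supplies $s_v>0$ and total supply $S=\sum_v s_v$
- $K_v$ = the set of campaigns that target viewer type $v$

Viewer types are defined by targeting, so the sets $K_v$ are distinct and nonempty, and $|V|<2^m$.

A plan gives a proportion $p_{vk}$ of viewer type $v$ to each $k\in K_v$; all sums run over such pairs. The *load* of $v$ is $\ell_v=\sum_k p_{vk}$ and its *excess* is $e_v=s_v(\ell_v-1)$. For a function $f$ on $V$ we write $f(B)=\sum_{v\in B}f_v$. We also write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

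Given a partition $I$ of $V$ into *inventory blocks* and an *arc bound* $u\ge1$, the aggregate problem is

$$
\begin{array}{lll}
(AUX(I,u))\quad \min & \sum_{v,k}s_vp_{vk}^2 & \\
\text{s.t.} & \sum_v s_vp_{vk}=g_k\quad \forall k\in K & \text{(impression goals)}\\
& e(B)\le 0\quad \forall B\in I & \text{(block supply)}\\
& 0\le p_{vk}\le u & \text{(arc flow bounds)}
\end{array}
$$

When all blocks are singletons, the upper bounds are redundant and this is the original planning problem. **We assume throughout that the original problem is feasible.** We denote its solution by $p^*$ and its value by $z^*$.

Let $\varphi(x)=\min(u,x^+)$. By the Karush–Kuhn–Tucker conditions, a feasible plan is the unique optimum of $(AUX(I,u))$ if and only if there are *prices* $\eta_k$ and $\gamma_B\ge0$ with

$$
p_{vk}=\varphi(\eta_k-\gamma_B)\ \text{ for } v\in B,\qquad e(B)=0\ \text{ whenever }\gamma_B>0. \tag{1}
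$$

We write $\gamma_v$ for the price of the block containing $v$. By (1), a campaign receives the same proportion of every type it targets within a block. Hence $(AUX(I,1))$ is exactly Turner's auxiliary transportation problem $(AUX(1/\mathbf s))$, written in disaggregated variables.

### 3.2. Partition Refinement

**Algorithm** Refine$(u)$. Start from a partition $I^0$. At iteration $t=0,1,\dots$:

1. Solve $(AUX(I^t,u))$, obtaining a plan $p^t$, its value $z_t$, and prices $\eta^t,\gamma^t$.
2. For each block $B$, let $B^+=\{v\in B:e_v^t>0\}$ and $B^-=B\setminus B^+$.
3. If every $B^+$ is empty, stop. Otherwise form $I^{t+1}$ by splitting each block with $B^+\neq\varnothing$ into $B^+$ and $B^-$.

RefinePartitionAndSolve is Refine$(1)$ with $I^0=\{V\}$. Since $e^t(B)\le0$, the set $B^-$ is never empty, so a run makes fewer than $|V|$ splits. The final plan solves a relaxation and overallocates nothing, so it equals $p^*$ for every $u\ge1$. We set $p^t=p^*$ after termination.

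Overallocated types are scaled back to load one when a plan is executed. The total impression *shortfall* at iteration $t$ is therefore

$$
\Delta_t=\sum_v (e_v^t)^+=\sum_{B\in I^t}e^t(B^+)\le S.
$$

Turner's measure of feasibility is $1-\Delta_t/\sum_k g_k$.

### 3.3. Sensitivity of the Plan

The current shortfall limits how far any later plan can move.

**LEMMA 1.** *For all $t\ge\tau$ and every campaign $k$,*

$$
\sum_v s_v(p^t_{vk}-p^\tau_{vk})^+=\sum_v s_v(p^t_{vk}-p^\tau_{vk})^-\le\Delta_\tau .
$$

*Consequently, $\Delta_t\le(m+1)\Delta_\tau$ and $z^*-z_\tau\le 2m\Delta_\tau$.*

*Proof.* Let $d_{vj}=s_v(p^t_{vj}-p^\tau_{vj})$, $\alpha=\eta^t-\eta^\tau$, and $\beta=\gamma^t-\gamma^\tau$. The goals give $\sum_v d_{vj}=0$ for each campaign $j$, which proves the equality. By (1), $d_{vj}>0$ implies $\alpha_j>\beta_v$, and $d_{vj}<0$ implies $\alpha_j<\beta_v$. Put $J=\{j:\alpha_j\ge\alpha_k\}$ and $W=\{v:\beta_v\ge\alpha_k\}$. Then

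$$
\sum_v d_{vk}^+\le\sum_{j\in J,\,v\notin W}d_{vj}=-\sum_{j\in J,\,v\in W}d_{vj}\le-\sum_{j\in K,\,v\in W}d_{vj}=e^\tau(W)-e^t(W).
$$

The set $W$ is a union of blocks of $I^t$. If $\alpha_k>0$, these blocks have positive prices at iteration $t$. So $e^t(W)=0$, and the right side is at most $\Delta_\tau$.

If $\alpha_k\le0$, write the right side as $e^t(V\setminus W)-e^\tau(V\setminus W)\le-e^\tau(V\setminus W)$. Every type outside $W$ has $\gamma_v^\tau>0$. In a block with positive price the negative excesses exactly balance the positive ones, so this is again at most $\Delta_\tau$.

Summing over campaigns gives $\Delta_t\le\Delta_\tau+m\Delta_\tau$. For the last claim, take $p^t=p^*$ and use $(p^*_{vk})^2-(p^\tau_{vk})^2\le2(p^*_{vk}-p^\tau_{vk})^+$. □

**LEMMA 2.** *For all $t\ge\tau$, $\ \sum_v s_v(\ell_v^t-\ell_v^\tau)^2\le m(z_t-z_\tau)$.*

*Proof.* The plan $p^\tau$ is the point of least weighted norm in a convex set that contains $p^t$. Hence $\sum s_v(p^t_{vk}-p^\tau_{vk})^2\le z_t-z_\tau$. Apply the Cauchy–Schwarz inequality to each viewer type. □

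## 4. The Original Algorithm

### 4.1. A Guaranteed Rate

**THEOREM 1.** *Let $L=2+\log_2|V|$, so that $L\le m+2$. For every $u\ge1$, every initial partition, and every $t\ge1$,*

$$
\max(\Delta_t,\ z^*-z_t)\le\frac{256\,m^3L^4S}{t^2}.
$$

*Proof.* Let $T$ be a power of two. We first show that

$$
\min_{T\le t<2T}\Delta_t\le\frac{L^2\sqrt{mS(z^*-z_T)}}{T}. \tag{2}
$$

We may assume $T\le|V|$, since otherwise the algorithm has stopped. Define $M_v=\max_{T\le t\le2T}|\ell_v^t-\ell_v^T|$ and $\nu_v=s_vM_v$.

Every interval $[T,t]$ is a concatenation of dyadic subintervals of $[T,2T]$ of distinct lengths. For each length, take the Euclidean norm of the increments of $\ell_v$ over all dyadic subintervals of that length. Then $M_v$ is at most the sum of these $1+\log_2T\le L$ norms. For each length, Lemma 2 telescopes, and the triangle inequality gives

$$
\Big(\sum_v s_vM_v^2\Big)^{1/2}\le L\sqrt{m(z^*-z_T)},\qquad\text{so}\qquad \nu(V)\le L\sqrt{mS(z^*-z_T)}.
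$$

Consider a block $B$ that is split at an iteration $t\in[T,2T)$. Since $e^{t+1}(B^+)\le0$, we have $e^t(B^+)\le2\nu(B^+)$. All types in $B$ share the same history of overallocation, so there are two cases.

- *They were never overallocated during $[T,t)$.* The sets $B^+$ arising in this way are disjoint, so these splits contribute at most $2\nu(V)$ in total.
- *They were all overallocated at some iteration in $[T,t)$.* Then we also have $e^t(B^+)\le-e^t(B^-)\le2\nu(B^-)$.

The entropy $\sum_{B}\nu(B)\log_2(\nu(V)/\nu(B))$ of a partition lies between $0$ and $\nu(V)\log_2|V|$. A split raises it by at least $2\min(\nu(B^+),\nu(B^-))$, because the binary entropy of $x$ is at least $2\min(x,1-x)$. So splits of the second kind contribute at most $\nu(V)\log_2|V|$. Altogether $\sum_{T\le t<2T}\Delta_t\le L\nu(V)$, which proves (2).

By (2), Lemma 1, and the monotonicity of $z_t$,

$$
z^*-z_{2T}\le 2mL^2\sqrt{mS(z^*-z_T)}\,/\,T.
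$$

Since $z^*-z_1\le S$, induction gives $z^*-z_T\le64m^3L^4S/T^2$ for all powers of two. The minimum in (2) is therefore at most $8m^2L^4S/T^2$. For $t\ge2$, choose $T$ with $2T\le t<4T$. The bound on $\Delta_t$ follows from Lemma 1, and the bound on $z^*-z_t$ follows from $z_t\ge z_{2T}$. The case $t=1$ is immediate. □

### 4.2. Instances That Attain the Rate

A binding arc flow bound can hide the difference between two viewer types.

**EXAMPLE 1.** *Suppose block $i$ consists of two types $a_i$ and $b_i$ of equal supply. The campaigns on $b_i$ load it fully at a block price $\gamma_i\in(0,1)$, and these prices are distinct. A single "filler" campaign is the only one using the types $a_i$. If $u=1$ and the filler's price is 2, then every $a_i$ has load exactly one, and no block is split. If $u=2$, then $a_i$ has load one only when the filler's price is exactly $1+\gamma_i$. At most one of the blocks can then escape being split.*

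Now take $u=1$ and add a small "probe" campaign that targets all the $a_i$. Each block appears to have room for it, since other campaigns can be moved out of $b_i$. The probe enters the cheapest block and overallocates $a_i$. That one block is split, and the probe moves on to the next cheapest. The following theorem shows that the algorithm can create exponentially many such blocks by itself.

**THEOREM 2.** *For every $n\ge6$ there is a feasible instance with $m=7n+5$ campaigns and $2^{n+1}+7n+2$ viewer types on which* Refine$(1)$*, started from a single block, has*

$$
\Delta_t\ge\frac{S}{10^5\,n^4\,4^n}\qquad\text{for } n+2\le t\le 2^n+n.
$$

*In particular, $\Delta_t\ge S/(42m^4t^2)$ at $t=2^n$. After rescaling, all supplies and goals are integers with $O(n)$ bits.*

*Proof.* A family of "label" campaigns makes the algorithm sort $2^{n+1}$ viewer types into $2^n$ pairs, one binary digit per iteration. Meanwhile, an overallocation travels along a path of "clock" types. When it reaches the end, the filler and the probe are forced into the pairs, which are then split one at a time. Exact prices for every iteration are given in §EC.1. □

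Since $m=O(\log t)$ at $t=2^n$, no bound of the form $\mathrm{poly}(m)\,S/t^{2+c}$ with $c>0$ can hold for the original algorithm.

## 5. Loosening the Arc Flow Bounds

With $u=2$, a proportion at its upper bound always causes substantial overallocation. As a result, the current shortfall controls the *sum* of all future shortfalls.

**PROPOSITION 1.** *In* Refine$(2)$*, from any initial partition, every iteration $\tau$ with $\Delta_\tau>0$ satisfies*

$$
\sum_{t\ge\tau}\Delta_t\le 2000\,m^3\big(m+\ln(S/\Delta_\tau)\big)^2\,\Delta_\tau .
$$

*Proof.* We trace each overallocation to a change in the price difference of two campaigns. Lemma 1 bounds the flow that such a change can move. A split is then charged in proportion to the supply it removes from a block, and this limits how often the same flow can be charged. The full argument is in §EC.2. □

**THEOREM 3.** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1)$ and every initial partition,* Refine$(2)$ *has*

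$$
\Delta_t\le\varepsilon S\qquad\text{for all } t\ge C\,m^3\big(m+\ln(1/\varepsilon)\big)^3 .
$$

*Proof.* Let $\varepsilon'=\varepsilon/(m+1)$. If $\Delta_\tau\ge\varepsilon'S$, then by Proposition 1, one of the next $\lceil4000m^3(m+\ln(1/\varepsilon'))^2\rceil$ iterations has shortfall at most $\Delta_\tau/2$. After at most $1+\log_2(1/\varepsilon')$ such halvings, some iteration has shortfall below $\varepsilon'S$. By Lemma 1, all later shortfalls are at most $\varepsilon S$. Finally, $\ln(1/\varepsilon')\le m+\ln(1/\varepsilon)$. □

If no proportion ever reaches one during a run of the original algorithm, then by (1) that run is also a run of Refine$(2)$. Theorem 3 therefore applies to the original algorithm whenever its arc flow bounds never bind.

**COROLLARY 1.** *If all supplies and goals are integers,* Refine$(2)$ *stops at the optimal plan after a number of iterations bounded by a polynomial in $m$ and $\log S$.*

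*Proof.* In §EC.3 we find an integer $Q$ with $\log Q\le\mathrm{poly}(m,\log S)$ such that $\Delta_t\le1/((2m+3)Q)$ forces $p^t=p^*$. Apply Theorem 3. □

On the instances of Theorem 2, loosening the bounds thus cuts the number of iterations from more than $2^n$ to $\mathrm{poly}(n)$. Some dependence on the precision is unavoidable.

**PROPOSITION 2.** *For every $n\ge6$ there is a feasible instance with $2n$ campaigns on which* Refine$(u)$*, started from a single block with any $u\ge1$, has $\Delta_t\ge2^{-O(n)}3^{-t}S$ for $1\le t<2^n$.*

*Proof.* See §EC.4. □

Hence order $\log(1/\varepsilon)$ iterations can be necessary for any arc bound, even with $O(\log\log(1/\varepsilon))$ campaigns.

## 6. Conclusions

Up to factors polynomial in the number of campaigns, the worst-case shortfall of RefinePartitionAndSolve decays like $1/t^2$. Doubling the arc flow bounds leaves the final plan unchanged and makes the iteration count polylogarithmic in the accuracy. An ad network can obtain this guarantee by changing one coefficient in its aggregate problem.

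Our results count iterations, and do not bound the number of blocks created. The powers of $m$ are unlikely to be sharp. For the loosened algorithm, it remains open where the true dependence on accuracy lies between $\log(1/\varepsilon)$ and $\log^3(1/\varepsilon)$.

---

# Supplementary Material

## EC.1. Proof of Theorem 2

### EC.1.1. The Instance

Let $T=2^n$ and $N=n+2$, and set

$$
\mu=\frac1{100n},\qquad \sigma=\frac{2\mu}{T},\qquad \delta_j=\frac{2^{-j}}{100n},\qquad \kappa=\frac{\delta_n}{2n}.
$$

For $0\le i<T$ and $1\le j\le n$, let $\chi_j(i)$ be $+1$ or $-1$ according as the $j$th most significant of the $n$ binary digits of $i$ is 1 or 0. The sum $\sum_j\chi_j(i)\delta_j$ increases by $2\delta_n$ when $i$ increases by one.

There are *cube types* $a_i$ and $b_i$ for $0\le i<T$, each with supply $\sigma$. There are *clock types* $w_1,\dots,w_N$, each with supply 1. Each of the $6n$ labels below also has a *private type* with supply $1-\mu$, targeted by that label only.

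| Campaign | Targets | Goal |
|---|---|---|
| $b$-label $(j,\pm)$ | its private type; all $b_i$ with $\chi_j(i)=\pm1$ | $2/n\pm\delta_j$ |
| $a$-label $(j,\pm)$, two copies of each | its private type; all $a_i$ with $\chi_j(i)=\pm1$ | $3/(2n)\pm\delta_j$ |
| $c_1$ | $w_1$ | $1$ |
| $c_j$, $2\le j\le N$ | $w_{j-1}$, $w_j$ | $1$ |
| filler | $w_N$; all $a_i$ | $2\mu$ |
| booster | $w_N$; all $b_i$ | $3\mu/2$ |
| probe | $w_N$; all $a_i$; $b_{T-1}$ | $\sigma\kappa$ |

The instance is feasible. Give $w_j$ to $c_j$, every $a_i$ to the filler, three quarters of every $b_i$ to the booster, and a proportion $\kappa$ of $b_{T-1}$ to the probe. Serve the labels from their private types.

We have $S\le8n$, and all data are integer multiples of $\sigma\kappa=1/(10^4n^3T^2)$. It therefore suffices to show that $\Delta_t=\sigma\kappa$ for $N\le t\le N+T-2$. We do so by exhibiting, at each iteration, prices that satisfy (1) and give a feasible plan for the aggregate problem.

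Private types always have load below $0.35$, so they stay together in one *base block*. From iteration 1 onward we give this block price zero. Its supply constraint will hold because its clock types have total excess at most $1/2$.

A label targets total supply 1, of which $\mu$ is in cube types. So if all its proportions lie in $(0,1)$, its goal is met exactly when

$$
\text{its price}=\text{its goal}+\mu\times(\text{average price of the cube types it targets}). \tag{EC.1}
$$

### EC.1.2. Iterations 0 and 1

At iteration 0, each campaign is spread evenly over the supply it targets. The labels overallocate all cube types. Type $w_1$ has load $3/2$, types $w_2,\dots,w_{N-1}$ have load 1, and $w_N$ has load at most $1/2+4\mu$. So the cube types and $w_1$ are split off together.

At iteration 1, give that block price $1-8\mu$. Give $c_1$ price 2, $c_2$ price $1-4\mu$, and the other $c_j$ price $1/2$. Price each label at its goal divided by $1-\mu$. Price the filler, booster, and probe at their goals.

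All goals are then met. The cube types, whose total supply is $4\mu$, have load zero, and $w_1$ has load $1+4\mu$. Their block thus has zero excess, and (1) holds. Exactly $w_1$ and $w_2$ are overallocated.

### EC.1.3. Sorting: Iterations $2\le t\le N-1$

We claim that at iteration $t$:

- $w_1,\dots,w_t$ are singletons, and the other clock types are in the base block;
- the cube types form $2^{t-2}$ blocks, according to the first $t-2$ digits of their index.

This holds for $t=2$. Assume that it holds at iteration $t$.

Give $w_j$ price $t+1-j$ for $j\le t$. Give $c_j$ price $t+2-j$ for $j\le t+1$, and price $1/2$ otherwise. Price the filler, booster, and probe at their goals. Then $w_{t+1}$ is the only overallocated clock type. Its load is $3/2$ if $t+1<N$, and one plus those three goals if $t+1=N$.

Let $\rho_j=\delta_j/(n-\mu)$ for $j\le t-2$, and $\rho_j=0$ otherwise. Give the block of $a_i$ and $b_i$ the price

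$$
\gamma(i)=\bar\gamma+\sum_j\chi_j(i)\rho_j,\qquad \bar\gamma=\frac1{n(1-\mu)},
$$

and price the labels by (EC.1). The prices of cube blocks, $a$-labels, and $b$-labels are within $0.01/n$ of $1/n$, $3/(2n)$, and $2/n$, respectively. Hence all label proportions lie in $(0,1)$. The filler, booster, and probe have prices at most $0.02/n$, so they use only $w_N$. The load of $b_i$ is

$$
2-n(1-\mu)\bar\gamma+\sum_j\chi_j(i)\big(\delta_j-(n-\mu)\rho_j\big)=1+\sum_{j\ge t-1}\chi_j(i)\delta_j .
$$

In the same way, the load of $a_i$ is $1+2\sum_{j\ge t-1}\chi_j(i)\delta_j$. These loads average to one over each block, so (1) holds. Since $\delta_{t-1}>\sum_{j\ge t}\delta_j$, the overallocated cube types are those with $\chi_{t-1}(i)=1$. This gives the claimed partition at iteration $t+1$.

### EC.1.4. Stalling: Iterations $t=N+h$ with $0\le h\le T-2$

We claim that at iteration $N+h$:

- all clock types are singletons, as are $a_i$ and $b_i$ for $i<h$;
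- $\{a_i,b_i\}$ is a block for each $i\ge h$.

This holds for $h=0$ by §EC.1.3. Assume that it holds for $h$.

Give $w_j$ price $N+3-j$ and $c_j$ price $N+4-j$. All other campaign prices will be at most 2, so $c_j$ alone fills $w_j$. Now define

$$
\rho_j=\frac{\delta_j+\kappa\chi_j(h)/T}{n+1-\mu},\qquad \bar\gamma=\frac{7/4+\kappa/T}{n(1-\mu)},
$$

$$
\gamma(i)=\bar\gamma+\frac1{n+1}\Big[\sum_j\chi_j(i)(\delta_j+\mu\rho_j)+\kappa\big(\mathbf 1_{i=h}-1/T\big)\Big].
$$

The average of $\gamma(i)$ over $i$ is $\bar\gamma$, and the average of $\chi_j(i)\gamma(i)$ is $\rho_j$. Each $\gamma(i)$ is within $0.01/n$ of $7/(4n)$.

Give the block containing $b_i$ price $\gamma(i)$, and give each singleton $a_i$ price 1. Price the remaining campaigns as follows.

- **Filler:** price 2. Because $u=1$, it receives exactly the whole of every $a_i$.
- **$a$-labels:** price equal to the goal divided by $1-\mu$. This is below $1.51/n$, so they use only their private types.
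- **$b$-labels:** price $2/n\pm\delta_j+\mu(\bar\gamma\pm\rho_j)$, as in (EC.1). This is within $0.01/n$ of $2/n$, so all their proportions lie in $(0,1)$.
- **Booster:** price $\bar\gamma+3/4$. Its proportions on the $b_i$ lie in $(0,1)$ and average $3/4$.
- **Probe:** price $\gamma(h)+\kappa$.

To see where the probe goes, substitute the definition of $\rho_j$. For $i>h$,

$$
(n+1)\big(\gamma(i)-\gamma(h)\big)\ge 2\delta_n-\frac{2n\mu\kappa}{T(n+1-\mu)}-\kappa\ge(4n-2)\kappa\ge(n+1)\kappa .
$$

So the probe receives a proportion $\kappa$ of $a_h$ and nothing else. All goals are now met.

The load of $a_i$ is $1+\kappa\mathbf 1_{i=h}$. The load of $b_i$ is

$$
2+\sum_j\chi_j(i)(\delta_j+\mu\rho_j)+n\mu\bar\gamma+\bar\gamma+\tfrac34-(n+1)\gamma(i)=1-\kappa\mathbf 1_{i=h}.
$$

Thus (1) holds, and $a_h$ is the only overallocated type. The shortfall is $\sigma\kappa$ and only $\{a_h,b_h\}$ is split, which completes the induction. □

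## EC.2. Proof of Proposition 1

Here $\varphi(x)=\min(2,x^+)$. Fix $\tau$, and write $\Delta=\Delta_\tau$ and $\Lambda=1+\ln(2|V|S/\Delta)$. For $t\ge\tau$, let $\alpha^t=\eta^t-\eta^\tau$ and $\beta^t=\gamma^t-\gamma^\tau$. With $x_{vk}=\eta_k^\tau-\gamma_v^\tau$, define

$$
\mathrm{up}_{vk}(y)=\varphi(x_{vk}+y^+)-\varphi(x_{vk}),\qquad \mathrm{dn}_{vk}(y)=\varphi(x_{vk})-\varphi(x_{vk}-y^+).
$$

The positive and negative parts of $p^t_{vk}-p^\tau_{vk}$ are $\mathrm{up}_{vk}(\alpha_k^t-\beta_v^t)$ and $\mathrm{dn}_{vk}(\beta_v^t-\alpha_k^t)$. Both functions are nondecreasing with values in $[0,2]$. Moreover,

$$
\mathrm{up}_{vk}(y+y')\le\mathrm{up}_{vk}(y)+\min(2,(y')^+), \tag{EC.2}
$$

$$
\mathrm{up}_{vk}(y)=\min(y^+,2-p^\tau_{vk})\ \text{ if }x_{vk}\ge0,\qquad \mathrm{dn}_{vk}(y)=\min(y^+,p^\tau_{vk})\ \text{ if }x_{vk}\le2. \tag{EC.3}
$$

We call a nonnegative function on $V$ a *measure*. Define the following measures, taking $U_k^t(v)=D_k^t(v)=0$ when $k\in K\setminus K_v$:

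$$
U_k^t(v)=s_v(p^t_{vk}-p^\tau_{vk})^+\,\mathbf 1_{x_{vk}\ge0},\qquad D_k^t(v)=s_v(p^t_{vk}-p^\tau_{vk})^-,\qquad D_0^t(v)=(e_v^\tau)^-,
$$

$$
X^t(v)=(e_v^\tau)^++\sum_k s_v(p^t_{vk}-p^\tau_{vk})^+,\qquad Y^t=\sum_{l\in K\cup\{0\}}D_l^t .
$$

Then $e^t=X^t-Y^t$. By Lemma 1, $U_k^t(V)\le\Delta$ and $D_k^t(V)\le\Delta$ for $k\in K$, and $X^t(V)\le(m+1)\Delta$.

### EC.2.1. Arcs That Are Priced Out

The measures $U_k^t$ omit arcs with $x_{vk}<0$. The next lemma accounts for those arcs at all iterations at once. It relies on the arc bound being larger than one.

**LEMMA EC.1.** *There is a measure $\nu$ with $\nu(V)\le14m^3\Delta$ such that $X^t\le\nu+4m\sum_kU_k^t$ for all $t\ge\tau$.*

*Proof.* If $\gamma_v^\tau=0$, then $x_{vk}=\eta_k^\tau>0$ for all $k\in K_v$, because goals are positive. Take $\nu(v)=(e_v^\tau)^+$.

The types with $\gamma_v^\tau>0$ satisfy $\sum|e_v^\tau|\le2\Delta$. Those among them with $|\ell_v^\tau-1|>1/2$ therefore have total supply at most $4\Delta$. For these, take $\nu(v)=(e_v^\tau)^++2ms_v$.

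Every remaining type has a campaign $j=j(v)$ with $1/(2m)\le p^\tau_{vj}\le3/2$. Take

$$
\nu(v)=(e_v^\tau)^++s_v\sum_k\mathrm{up}_{vk}\Big(\max_{t\ge\tau}(\alpha_k^t-\alpha_j^t)\Big),
$$

where the maximum is over the finitely many iterations of the run. By (EC.3), $\min(2,y^+)\le4\,\mathrm{up}_{vj}(y)$ and $\min(2,y^+)\le4m\,\mathrm{dn}_{vj}(y)$. Then (EC.2) gives

$$
\mathrm{up}_{vk}(\alpha_k^t-\beta_v^t)\le\mathrm{up}_{vk}(\alpha_k^t-\alpha_j^t)+4\,\mathrm{up}_{vj}(\alpha_j^t-\beta_v^t),
$$

$$
\mathrm{up}_{vk}(\alpha_k^t-\alpha_j^t)\le\mathrm{up}_{vk}(\alpha_k^t-\beta_v^t)+4m\,\mathrm{dn}_{vj}(\beta_v^t-\alpha_j^t).
$$

Summing the first inequality over $k$ proves the bound on $X^t$.

To bound $\nu(V)$, fix a pair $(k,j)$ and apply the second inequality at an iteration that maximizes $\alpha_k^t-\alpha_j^t$. Multiply by $s_v$ and sum over the types with $j(v)=j$. By Lemma 1, the pair contributes at most $(1+4m)\Delta$. Hence $\nu(V)\le\Delta+8m\Delta+m^2(1+4m)\Delta\le14m^3\Delta$. □

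### EC.2.2. Decomposing the Excess of a Split

Suppose $B$ is split at iteration $t\ge\tau$, and suppress the superscript $t$. Since $0<X(B^+)\le X(B)\le Y(B)$,

$$
e(B^+)=X(B^+)-Y(B^+)\le X(B^+)\,\frac{Y(B^-)}{Y(B)} .
$$

Lemma EC.1 gives $X(B^+)\le\min(\nu(B^+),Y(B))+4m\sum_kU_k(B^+)$. Therefore

$$
e(B^+)\le\sum_{l}R_l+4m\sum_{k,l}R_{kl}, \tag{EC.4}
$$

where $k$ ranges over $K$, $l$ ranges over $K\cup\{0\}$, and

$$
R_l=\frac{\min(\nu(B^+),Y(B))\,D_l(B^-)}{Y(B)},\qquad R_{kl}=\frac{U_k(B^+)\,D_l(B^-)}{Y(B)} .
$$

Call such a term *negligible* if it is at most $\Delta/|V|$. There are fewer than $|V|$ splits, so the negligible terms with any one index $l$ or $(k,l)$ sum to at most $\Delta$.

Define $\pi_k(v)=s_v\mathbf 1_{k\in K_v}$ and $\pi_0(v)=(e_v^\tau)^-$. Each has total mass at most $S$. Block prices at iterations $\tau$ and $t$ are both constant on $B$. So on $B$, the measure $U_k$ is a constant multiple of $\pi_k$ and $D_l$ is a constant multiple of $\pi_l$, with multipliers at most 2. Since $Y(B)\ge\max(U_k(B),D_l(B))$, every nonnegligible term satisfies the relevant inequalities among

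$$
R_l\le\nu(B^+)\frac{\pi_l(B^-)}{\pi_l(B)},\qquad R_{kl}\le U_k(B^+)\frac{\pi_l(B^-)}{\pi_l(B)},\qquad R_{kl}\le D_l(B^-)\frac{\pi_k(B^+)}{\pi_k(B)} . \tag{EC.5}
$$

The denominators are at least $\Delta/(2|V|)$, because $R_l\le D_l(B)$ and $R_{kl}\le\min(U_k(B),D_l(B))$.

**LEMMA EC.2.** *Let $\omega$ and $\pi$ be measures with $\pi(V)\le S$. Summed over all splits with $\pi(B)\ge\Delta/(2|V|)$, the quantity $\omega(B^+)\pi(B^-)/\pi(B)$ totals at most $\Lambda\,\omega(V)$. The same holds with $B^+$ and $B^-$ interchanged.*

*Proof.* Fix $v$. The split blocks with $v\in B^+$ are nested. Bound $\pi(B^-)/\pi(B)$ by 1 for the last of them, and by $\ln(\pi(B)/\pi(B^+))$ for the others. The logarithms sum to at most $\ln(2|V|S/\Delta)$. Multiply by $\omega(v)$ and sum over $v$. The other statement is symmetric. □

We say a term is *charged to* $\omega$ if one of its bounds in (EC.5) remains true with $\omega$ in place of $\nu$, $U_k$, or $D_l$. Each charge below uses just one of these bounds. By Lemma EC.2, the nonnegligible terms it covers sum to at most $\Lambda\,\omega(V)$. In particular, charging to $\nu$ gives, for each $l$,

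$$
\sum_{\text{splits}}R_l\le(1+14m^3\Lambda)\Delta . \tag{EC.6}
$$

### EC.2.3. Summing the Terms $R_{kl}$

Fix $k$ and $l$, and consider only nonnegligible terms. The measures $U_k^t$ and $D_l^t$ vary with $t$, so we must replace them by a small number of fixed measures.

We first remove two exceptional kinds of split.

- If $l=0$ and $\gamma^\tau>0$ on $B$, charge the term to the restriction of $\pi_0$ to $\{\gamma^\tau>0\}$. This measure has mass at most $\Delta$.
- If $l\in K$ and $x_{vl}>2$ on $B$, then every type in $B$ that $l$ targets had load at least 2 at iteration $\tau$. So $D_l^t\le2(e^\tau)^+$ on $B$. Charge the term to $2(e^\tau)^+$, which has mass $2\Delta$.

Put $\alpha_0^t=0$ and $y_t=\alpha_k^t-\alpha_l^t$. For any other split with $R_{kl}>0$, we have $x_{vk}\ge0$ on $B$ and $\alpha_l^t\le\beta_B^t<\alpha_k^t$. (When $l=0$, this uses $\beta_B^t=\gamma_B^t\ge0$.) Thus both $\alpha_k^t-\beta_B^t$ and $\beta_B^t-\alpha_l^t$ lie in $[0,y_t]$.

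If $y_t\le\Delta/S$, then $U_k^t\le(\Delta/S)\pi_k$ on $B$. Charge the term to this measure, which has mass at most $\Delta$.

Group the remaining iterations into classes, indexed by $y=2^i\Delta/S$ for $0\le i\le\lceil\log_2(4S/\Delta)\rceil$. The class of $y$ consists of the iterations with $y<y_t\le2y$, except that the last class, for which $y\ge4$, has no upper limit. There are at most $3\Lambda$ classes.

Fix a class and let $r$ be its first iteration. A block $B$ that is split at an iteration $t$ of this class lies inside a block of $I^r$. Since $y_r>y$, one of the following holds.

1. *$\alpha_k^r-\beta_B^r\ge y/2$.* By (EC.3), $U_k^t\le4U_k^r$ on $B$. Indeed, the argument of $\mathrm{up}_{vk}$ at iteration $t$ is at most four times its argument at $r$, unless this is the last class. In the last class, $\mathrm{up}_{vk}$ is already at its maximum at $r$. Charge the term to $4U_k^r$, which has mass at most $4\Delta$.
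2. *$\beta_B^r-\alpha_l^r\ge y/2$ and $l\in K$.* Since $x_{vl}\le2$, the same reasoning gives $D_l^t\le4D_l^r$ on $B$. Charge the term to $4D_l^r$, which has mass at most $4\Delta$.
3. *$\beta_B^r\ge y/2$ and $l=0$.* Then $B$ lies in $W=\{v:\gamma_v^r>0\}$. By (1), $\pi_0(W)\le Y^r(W)=X^r(W)\le(m+1)\Delta$. Charge the term to the restriction of $\pi_0$ to $W$.

Adding the negligible terms to all of these charges gives

$$
\sum_{\text{splits}}R_{kl}\le
\begin{cases}
(1+3\Lambda+24\Lambda^2)\Delta\le28\Lambda^2\Delta, & l\in K,\\[2pt]
(1+2\Lambda+3(m+5)\Lambda^2)\Delta\le21m\Lambda^2\Delta, & l=0.
\end{cases}
$$

Together with (EC.4) and (EC.6), this yields

$$
\sum_{t\ge\tau}\Delta_t\le(30m^4\Lambda+196m^3\Lambda^2)\Delta .
$$

Since $|V|<2^m$, we have $\Lambda\le3(m+\ln(S/\Delta))$, and the proposition follows. □

## EC.3. Proof of Corollary 1

We first bound the denominators of $p^*$. Let $A_v=\{k:p^*_{vk}>0\}$. Define $\gamma_v(\eta)=(\sum_{k\in A_v}\eta_k-1)/|A_v|$ if $v$ has load one under $p^*$, and $\gamma_v(\eta)=0$ otherwise. Consider the vectors $\eta\ge0$ such that:

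- $\gamma_v(\eta)\ge0$ for all $v$, and $\eta_k\le\gamma_v(\eta)$ for $k\in K_v\setminus A_v$;
- the plan equal to $\eta_k-\gamma_v(\eta)$ for $k\in A_v$, and to zero elsewhere, is feasible for the original problem.

By the optimality conditions of the original problem, this polyhedron in $\mathbb R^m$ is nonempty and each of its points produces $p^*$. After multiplication by $m!$, its constraints have integer coefficients of magnitude at most $2\,m!\,S$. Cramer's rule at a vertex shows that the entries of $p^*$ have a common denominator $Q\le(m!)^2(2\,m!\,S)^m$.

Now suppose $\Delta_t\le1/((2m+3)Q)$. Consider the following difference constraints on variables $\eta_k$ and $\gamma_B$, for $B\in I^t$, $v\in B$, and $k\in K_v$:

$$
\begin{array}{ll}
\eta_k-\gamma_B\le p^*_{vk}, & \text{with equality if } p^*_{vk}>0;\\
\gamma_B\ge0, & \text{with equality if some type in } B \text{ has load below one under } p^*.
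\end{array}
$$

The prices $(\eta^t,\gamma^t)$ violate each constraint by at most $\Delta_t$. For the first line, Lemma 1 and $s_v\ge1$ give $|p^t_{vk}-p^*_{vk}|\le\Delta_t$. Hence $p^t_{vk}<2$, and $p^t_{vk}>0$ whenever $p^*_{vk}>0$, so the claim follows from (1). For the second line, a block containing such a type has $e^t(B)\le-1/Q+(m+1)\Delta_t<0$, and so $\gamma_B^t=0$.

Form the constraint graph on the campaigns, the blocks, and one node representing zero. No two blocks are adjacent, so a simple cycle has at most $2m+2$ arcs. Its weight is thus at least $-(2m+2)\Delta_t>-1/Q$. The weight is also a multiple of $1/Q$, so it is nonnegative.

A system of difference constraints without negative cycles has a solution. That solution verifies (1) for $p^*$ in $(AUX(I^t,2))$, and therefore $p^t=p^*$. □

## EC.4. Proof of Proposition 2

From the instance of §EC.1.1, keep only the types $b_i$, the $b$-labels, and their private types. Let $h=2\delta_n/n$ and $\theta=h/100$. Give each private type supply 1, and give $b_i$ supply $\theta3^{-i}$. The private types can meet all goals, and $S\le2n+1$.

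At iteration 0, exactly the types $b_i$ are overallocated. From then on, the private types form a block with price zero. The $b_i$ together carry fewer than $2\theta$ impressions, so each label's price is within $2\theta$ of its goal.

Let $\lambda_i=(1+\sum_j\chi_j(i)\delta_j)/n$, so that $\lambda_{i+1}-\lambda_i=h$. At a block price $\gamma$ within $0.02/n$ of $1/n$, all proportions on $b_i$ lie in $(0,1)$, and its load is within $2n\theta$ of $1+n(\lambda_i-\gamma)$.

Suppose that $\{b_{t-1},\dots,b_{T-1}\}$ is a block at an iteration $t<T$; this is true for $t=1$. The supply-weighted mean of $\lambda_i$ over this block lies between $\lambda_{t-1}+h/4$ and $\lambda_{t-1}+h/2$. With label prices held fixed, the block's excess is nonincreasing in $\gamma$. It is positive at $3\theta$ below this mean and negative at $3\theta$ above it. So the block's price is within $3\theta$ of the mean.

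It follows that $b_{t-1}$ has load below one, while every other type in the block has load at least $1+nh/4$. Thus $b_{t-1}$ alone is split off, and $\Delta_t\ge\theta3^{-t}nh/4=2^{-O(n)}3^{-t}S$. □
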